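# Global Inertial Navigation with Biased IMU and Biased Features: Guaranteed Performance under Sharp Conditions on the Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature-aided inertial navigation recovers the attitude, position and velocity of a vehicle from an inertial measurement unit (IMU) and body-frame measurements of known points. Known global filters that compensate both IMU biases rely on three non-collinear features, or a full pose, measured without bias. In this paper every feature may have its own unknown bias, and two continuously visible features on a non-vertical line suffice. For bounded motion whose rotation satisfies a geometric excitation condition, an explicit filter estimates the navigation state and all biases from any initial estimate. The error decays at a prescribed exponential rate to a level proportional to the noise and bias drift, provided these are small. The condition is necessary for any estimator with such a guarantee for all starting times and initial attitudes. For non-collinear features, constant biases and no noise, a second filter is exact at every instant at which the data determine the state.

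## I. Introduction

A vehicle without satellite positioning can navigate by combining an IMU with a sensor, such as a stereo camera, that locates known features in the body frame. Each of these sensors may be biased. The invariant extended Kalman filter [2] exploits the geometry of $\mathbb{SE}_2(3)$, but its guarantee is local. Ludher, Tawhid and Hashim [1] proposed a filter that compensates both IMU biases. Their main theorem states almost global asymptotic convergence, with the pose error kept in a prescribed envelope. It assumes three non-collinear features and bounded transformed errors. Their measurement model contains a bias and a noise term for each feature, but the theorem sets both to zero.

For exact non-collinear features, stronger stability is known. Wang and Tayebi [3] obtained global exponential stability with both IMU biases by a hybrid design, and Shanbhag and Chang [4] obtained global exponential convergence from pose measurements. Linear time-varying designs [5], [6] accept more general measurements but assume an unbiased IMU. A recent tutorial [7] lists the inclusion of IMU biases in that framework as open.

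Biased vector measurements have been studied together with gyro bias in attitude estimation [8] and magnetometer calibration [9], [10]. In [10], local observability is checked numerically. A bias common to all features acts as a lever arm between camera and IMU, which is known to be unobservable under rotation about one axis [11], [12]. We know of no globally convergent navigation filter with both IMU biases that allows either biased features or only two features.

The difficulty is that the gyro bias multiplies the feature biases. Treating such products as new unknowns gives a linear model, but this can destroy observability. The main observation here is that, once one length constraint is included, it does not do so for any rotation that makes navigation possible. The contributions are as follows.

1. A filter is given for any set of known, continuously visible features not lying on one vertical line, with or without feature biases. For bounded motion with exciting rotation, it converges globally at a prescribed rate and tolerates small noise and bias drift (Theorem 1).
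2. The excitation condition is necessary for a robust envelope that is uniform in the starting time and initial attitude (Theorem 1). For non-collinear biased features, the only obstruction is a body axis that rests or follows a great circle at constant speed (Lemma 1). In the setting of [1] the condition always holds.
3. For non-collinear features, constant biases and no noise, a single maneuver suffices, and the state is recovered exactly as soon as it is determined. This needs no bound on the motion (Theorem 2).

The design uses several standard devices: the linearized length constraint [13], body-frame linear models [5], the Kalman-like observer with forgetting [14], attitude estimation outside $\mathbb{SO}(3)$ [15], limiting equations [16], and finite-time estimation by Gramian inversion [17]. What is new is the description of the obstructions and the proof that the linear models add none.

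Section II formulates the problem and analyzes observability. Section III presents the filters and the theorems. Section IV examines specific motions, and Section V concludes.

## II. Navigation Framework

### A. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $[x]_\times y=x\times y$. Differential equations hold almost everywhere (a.e.).

For a time-varying pair $(A,C)$, let $\Phi(s,t)$ be the transition matrix of $\dot\chi=A\chi$ from time $t$ to time $s$, and put

$$W(t,t+T)=\int_t^{t+T}\Phi(s,t)^\top C(s)^\top C(s)\Phi(s,t)\,ds .$$

The pair is *observable* on an interval if $\dot\chi=A\chi$ and $C\chi\equiv0$ there imply $\chi\equiv0$.

### B. Navigation Dynamics and Measurements

The attitude $R\in\mathbb{SO}(3)$, position $P$ and velocity $V$ obey

$$\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+g. \tag{1}$$

Gravity $g\ne0$ is known, $\Omega$ is measurable and locally bounded, and $a$ is locally integrable. The measurements are

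$$\Omega_m=\Omega+b_\Omega+n_\Omega,\qquad a_m=a+b_a+n_a,\qquad y_i=R^\top(p_i-P)+b_i+n_i, \tag{2}$$

for $i=1,\dots,n$. The features are *unbiased* if it is known that all $b_i=0$, and *biased* if the $b_i$ are unknown.

A *run* is a solution of (1)–(2) on an interval starting at some $t_0\ge0$, with bounded measurable noises and Lipschitz biases. It has *disturbance level* $\nu$ if every noise and every bias derivative has norm at most $\nu$. It is *$B$-bounded* if $P$, $V$ and every bias have norm at most $B$.

**Assumption 1.** The points $p_1,\dots,p_n$ are fixed, known and measured at all times. They do not all lie on one line parallel to $g$.

The last requirement cannot be dropped, since rotating a run about such a line changes no measurement. Put $r=1$ if the features are collinear and $r=2$ otherwise.

### C. Estimate, Error, and Measurements Setup

We seek $(\hat R,\hat P,\hat V)\in\mathbb{SE}_2(3)=\mathbb{SO}(3)\times\mathbb R^3\times\mathbb R^3$ and estimates of all biases. The total error is

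$$e=\|R-\hat R\|+|P-\hat P|+|V-\hat V|+|b_\Omega-\hat b_\Omega|+|b_a-\hat b_a|+\sum_i|b_i-\hat b_i|. \tag{3}$$

Choose orthonormal vectors $d_1,\dots,d_r$ in the span of the differences of the $p_i$. For $1\le j\le r$, choose weights with $\sum_i s_{ji}=0$ and $\sum_i s_{ji}p_i=d_j$. Let $s_{0i}=1/n$ and $p_c=\frac1n\sum_i p_i$. Define

$$z_j=\sum_i s_{ji}y_i,\quad \beta_j=\sum_i s_{ji}b_i,\quad u_j=R^\top d_j,\quad \rho=R^\top(p_c-P).$$

Then

$$z_0=\rho+\beta_0+O(\nu),\qquad z_j=u_j+\beta_j+O(\nu)\quad(1\le j\le r). \tag{4}$$

### D. Degenerate Rotations

Let $\mathcal C=\{0\}$ for unbiased features and $\mathcal C=\mathbb R^3$ for biased features. Let $\Gamma=\{0\}$ if $r=2$ and $\Gamma=\mathbb R^3$ if $r=1$.

**Definition 1.** A locally Lipschitz path $R$ in $\mathbb{SO}(3)$ is *degenerate* on an interval of positive length if there is a constant nonzero triple $(c,b,\gamma)\in\mathcal C\times\mathbb R^3\times\Gamma$ such that $Rc$ is $C^2$ and

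$$\frac{d^2}{dt^2}(Rc)+Rb=\gamma \tag{5}$$

on that interval.

A unit vector $c$ is a *fixed axis* if $Rc$ is constant. It is a *geodesic axis* if $x=Rc$ satisfies $\ddot x=-\lambda x$ for a constant $\lambda\ge0$. This means that $x$ rests or follows a great circle at constant speed.

**Lemma 1.** The degenerate paths are the following.

| | Non-collinear features | Collinear features |
|---|---|---|
| Unbiased | none | paths with a fixed axis |
| Biased | paths with a geodesic axis | paths with $\frac{d^2}{dt^2}(Rc)+Rb$ constant for some $(c,b)\ne0$ |

*Proof.* Only the biased non-collinear entry needs an argument. A geodesic axis $c$ gives the triple $(c,\lambda c,0)$.

Conversely, let (5) hold with $\gamma=0$. Then $c\neq0$, and we scale so that $|c|=1$. Put $x=Rc$ and write $b=\lambda c+b_\perp$ with $b_\perp\perp c$. Differentiating $|x|^2=1$ twice gives $|\dot x|^2=\lambda$. If $b_\perp=0$ or $\lambda=0$, then $c$ is a geodesic axis.

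Otherwise, differentiating $|\dot x|^2=\lambda$ gives $\dot x\perp Rb$. So $w=R^\top\dot x$ has length $\sqrt\lambda$ and is perpendicular to $c$ and $b_\perp$. There are only two such vectors, so $w$ is constant by continuity. The identities $\dot x=Rw$ and $\ddot x=-Rb$ now give $\Omega\times c=w$ and $\Omega\times w=-b$ a.e. Since $c$ and $w$ are independent, $\Omega$ is a.e. constant. The path therefore has a fixed axis, which is a geodesic axis. ∎

**Definition 2.** Let $\Omega$ be bounded and measurable on $[0,\infty)$. A *limit path* of $\Omega$ is a locally uniform limit on $[0,\infty)$ of $R_k(t_k+\cdot)$, where $t_k\to\infty$ and each $R_k$ solves $\dot R=R[\Omega]_\times$ in $\mathbb{SO}(3)$. The signal $\Omega$ is *exciting* if no limit path is degenerate on $[0,\infty)$.

Degeneracy is preserved by constant left rotations and by restriction to subintervals. Hence a periodic $\Omega$ is exciting exactly when its attitude path is not degenerate on $[0,\infty)$.

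### E. Filter Framework and Observability

**First model.** For $1\le j\le r$, put $\zeta_j=u_j+\beta_j$, $\kappa_j=b_\Omega\times\beta_j$ and $m_j=|\beta_j|^2$. Let $x_1$ collect $b_\Omega$ and all $(\zeta_j,\beta_j,\kappa_j,m_j)$. When $\nu=0$, the identities $\dot u_j=-\Omega\times u_j$ and $|u_j|=1$ give

$$\begin{aligned}
&\dot\zeta_j=b_\Omega\times z_j+\Omega_m\times\beta_j-\kappa_j-\Omega_m\times z_j,\\
&\dot b_\Omega=\dot\beta_j=\dot\kappa_j=0,\qquad \dot m_j=0,\\
&\text{outputs:}\quad z_j=\zeta_j,\qquad |z_j|^2-1=2z_j^\top\beta_j-m_j .
\end{aligned} \tag{6}$$

**Second model.** Put $v=R^\top V$, $\eta=R^\top g$ and $x_2=(\rho,v,\eta,b_a,\beta_0)$. Let $\omega$ and $\check R$ be signals that stand in for $\Omega$ and $R$. When they are exact and $\nu=0$,

$$\begin{aligned}
&\dot\rho=-\omega\times\rho-v,\qquad \dot v=-\omega\times v+\eta-b_a+a_m,\\
&\dot\eta=-\omega\times\eta,\qquad \dot b_a=\dot\beta_0=0,\\
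&\text{outputs:}\quad z_0=\rho+\beta_0,\qquad \check R^\top g=\eta\quad(\text{the latter only if }r=2).
\end{aligned} \tag{7}$$

For unbiased features, delete $\beta_0,\beta_j,\kappa_j,m_j$ and the second output of (6).

Treating the components of each state as independent unknowns, we write the two models as

$$\dot x_l=A_lx_l+f_l,\qquad h_l=C_lx_l,\qquad l=1,2.$$

Here $h_l$ collects the left sides of the output equations. The state dimensions are at most 23 and 15, whatever $n$ is.

The next lemma is the key step.

**Lemma 2.** Let $\nu=0$ and $\omega=\Omega$. If $R$ is not degenerate on an interval, then $(A_1,C_1)$ and $(A_2,C_2)$ are observable on it.

*Proof.* *First model, biased features.* The path has no fixed axis, since such an axis $c$ gives the triple $(c,0,0)$. Consider the subspaces

$$N_j=\{w\in\mathbb R^3: w^\top u_j\text{ is constant}\}.$$

If $\dim N_j\ge2$, then $u_j$ lies on a line and on the unit sphere, so it is constant. Since $Ru_j=d_j$, it would be a fixed axis. Hence $\dim N_j\le1$.

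Take a homogeneous solution with zero output. Call its $b_\Omega$-component $\delta$ and its $\beta_j$-components $c_j$. Its $\zeta_j$-components vanish. Since $z_j-u_j$ and $\Omega_m-\Omega$ are constant, (6) yields constant vectors $k_j$ with

$$\delta\times u_j+\Omega\times c_j=k_j\ \text{ a.e.},\qquad c_j\in N_j. \tag{8}$$

Suppose $c_j=0$. Then $\delta\times u_j$ is constant, so $w\times\delta\in N_j$ for every $w$. As $\dim N_j\le1$, this forces $\delta=0$.

Suppose $c_j\ne0$, so that $N_j=\mathbb Rc_j$. Differentiating the constant $c_j^\top u_j$ gives $u_j^\top(\Omega\times c_j)=0$. Taking inner products of (8) with $u_j$ and with $c_j$ then gives

$$k_j^\top u_j=0,\qquad (c_j\times\delta)^\top u_j=c_j^\top k_j .$$

Thus $k_j$ and $c_j\times\delta$ lie in $\mathbb Rc_j$. The second vector is also perpendicular to $c_j$, so it vanishes, and $\delta=\alpha_jc_j$ for some scalar $\alpha_j$. Then $c_j^\top k_j=0$, so $k_j=0$. Multiplying (8) by $R$ gives

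$$\frac{d}{dt}(Rc_j)=\alpha_j\,d_j\times Rc_j. \tag{9}$$

Since there is no fixed axis, $\alpha_j\ne0$, and so $\delta\ne0$.

Consequently, either $\delta$ and all $c_j$ vanish, or they are all nonzero and parallel. We exclude the second alternative.

- If $r=2$, then $\delta\in N_1\cap N_2$. So $d_1^\top R\delta$, $d_2^\top R\delta$ and $|R\delta|$ are constant. By continuity $R\delta$ is constant, which gives a fixed axis.
- If $r=1$, then by (9) the vector $x=Rc_1$ satisfies $\ddot x+\alpha_1^2x=\alpha_1^2(d_1^\top x)d_1$. The right side is constant, so this is an instance of (5).

Hence $\delta=c_j=0$. By (6), the $\kappa_j$- and $m_j$-components vanish too.

*First model, unbiased features.* Here $\delta\times u_j\equiv0$ for all $j\le r$. If $r=2$, then $\delta=0$ because $u_1\perp u_2$. If $r=1$ and $\delta\ne0$, then $u_1$ is constant and is a fixed axis, contrary to Lemma 1.

*Second model.* Let $(\rho,v,\eta,b,c)$ be a homogeneous solution with zero output, where $c=0$ for unbiased features. The vector $\gamma=R\eta$ is constant, and it is zero if $r=2$. Since $\rho=-c$, (7) gives $\frac{d}{dt}(Rc)=Rv$ and $\frac{d}{dt}(Rv)=\gamma-Rb$. This is (5), so $c=b=\gamma=0$. It follows that $\rho=v=\eta=0$. ∎

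**Lemma 3.** Let $\Omega$ be exciting and $B>0$. There is $T\ge1$ such that, for every $t\ge T$:

1. $W_1(t,t+T)\ge I/T$ for every $B$-bounded run with angular velocity $\Omega$ and $\nu\le1/T$ whose interval contains $[t,t+T]$;
2. $W_2(t,t+T)\ge I/T$ for every measurable $\omega$ with $|\omega-\Omega|\le1/T$ on $[t,t+T]$.

*Proof.* Each statement remains true when $T$ increases, so they can be proved separately. Suppose statement $l$ fails for every integer $T=k$. After shifting time by some $t_k\ge k$, we obtain coefficients $A_l^k,C_l^k$ and homogeneous solutions $\chi_k$ on $[0,k]$ with

$$|\chi_k(0)|=1,\qquad \int_0^k|C_l^k\chi_k|^2\,ds<1/k.$$

Let $R_k$ be the attitude of the $k$th run if $l=1$, and any solution of $\dot R=R[\Omega]_\times$ in $\mathbb{SO}(3)$ if $l=2$. Along a subsequence, $\Omega(t_k+\cdot)$ converges weak-$*$ in $L^\infty$ to some $\Omega_*$, and $R_k(t_k+\cdot)$ converges locally uniformly to a limit path $R_*$. Passing to the limit in the integral equation shows that $\dot R_*=R_*[\Omega_*]_\times$.

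For $l=1$, the noises tend to zero. The biases are bounded and drift at rate at most $1/k$, so along a further subsequence they converge locally uniformly to constants. For $l=2$, the difference $\omega-\Omega$ tends to zero.

Now $A_1$ is affine in $(\Omega_m,z_j)$, $C_1$ is affine in $z_j$, $A_2$ is affine in $\omega$, and $C_2$ is constant. Hence, on bounded intervals, $A_l^k\to A_*$ weak-$*$ and $C_l^k\to C_*$ uniformly. The pair $(A_*,C_*)$ is that of Lemma 2 for the path $R_*$.

By Gronwall's inequality and the Arzelà–Ascoli theorem, a subsequence of $\chi_k$ converges locally uniformly to some $\chi$. It satisfies $|\chi(0)|=1$, $\dot\chi=A_*\chi$ and $C_*\chi\equiv0$ on $[0,\infty)$. Since $R_*$ is not degenerate, this contradicts Lemma 2. ∎

## III. Nonlinear Navigation Filter Design

### A. Systematic Convergence

Following [1], [18], performance is expressed by an envelope

$$\xi(t)=(\xi^0-\xi^\infty)\exp(-\ell(t-t_0))+\xi^\infty, \tag{10}$$

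where the designer chooses $\ell>0$. To a linear model $(A,f,C,h)$ we attach the observer of [14]:

$$\begin{aligned}
\dot{\hat x}&=A\hat x+f+S^{-1}C^\top(h-C\hat x),\\
\dot S&=-3\ell S-A^\top S-SA+C^\top C,\qquad S(t_0)=I .
\end{aligned} \tag{11}$$

The following estimate is standard. We prove it because the dependence of the constant matters below.

**Lemma 4.** Suppose $\dot x=Ax+f+w_f$ and $h=Cx+w_h$, with $A$ locally bounded, $\|C\|\le L$ and $\|\Phi(s,t)\|\le L(1+|t-s|)^2$. Suppose $W(t,t+T)\ge I/T$ for every window of the time interval with $t\ge t_0+\tau$. Then $\tilde x=x-\hat x$ satisfies

$$|\tilde x(t)|\le K\mathrm e^{-2\ell(t-t_0)}|\tilde x(t_0)|+K\int_{t_0}^t\mathrm e^{-2\ell(t-s)}\big(|w_f|+|w_h|\big)\,ds, \tag{12}$$

where $K$ depends only on $\ell,L,T,\tau$.

*Proof.* We have

$$S(t)=\mathrm e^{-3\ell(t-t_0)}\Phi(t_0,t)^\top\Phi(t_0,t)+\int_{t_0}^t\mathrm e^{-3\ell(t-s)}\Phi(s,t)^\top C^\top C\,\Phi(s,t)\,ds .$$

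So $S$ is positive definite, and it is bounded above in terms of $\ell$ and $L$. For $t\le t_0+\tau+T$, the first term gives

$$S(t)\ge \mathrm e^{-3\ell(\tau+T)}L^{-2}(1+\tau+T)^{-4}I .$$

For later $t$, the integral over $[t-T,t]$ gives

$$S(t)\ge\mathrm e^{-3\ell T}\Phi(t-T,t)^\top W(t-T,t)\Phi(t-T,t)\ge \frac{\mathrm e^{-3\ell T}}{TL^2(1+T)^4}I.$$

Direct differentiation shows that

$$\frac{d}{dt}(S\tilde x)=-(3\ell I+A^\top)S\tilde x+Sw_f-C^\top w_h .$$

The transition matrix of this equation from $s$ to $t\ge s$ is $\mathrm e^{-3\ell(t-s)}\Phi(s,t)^\top$, whose norm is at most a constant times $\mathrm e^{-2\ell(t-s)}$. Variation of constants and the bounds on $S$ give (12). ∎

### B. Navigation Filter with IMU and Feature Bias Compensation

If $r=1$, put $g_\perp=|d_1\times g|$, which is positive by Assumption 1, and $d_2=(g-(d_1^\top g)d_1)/g_\perp$. In both cases put $d_3=d_1\times d_2$. The filter is as follows.

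**Algorithm 1.** Choose $\ell>0$ and arbitrary $\hat x_1(t_0),\hat x_2(t_0)$. Run the following steps simultaneously.

1. Apply (11) to model (6). Put $\hat u_j=\hat\zeta_j-\hat\beta_j$ for $1\le j\le r$.
2. Apply (11) to model (7) with $\omega=\Omega_m-\hat b_\Omega$. If $r=1$, put $\hat u_2=(\hat\eta-(d_1^\top g)\hat u_1)/g_\perp$.
3. Form
$$\check R=d_1\hat u_1^\top+d_2\hat u_2^\top+d_3(\hat u_1\times\hat u_2)^\top. \tag{13}$$
4. Let $\hat R$ be any rotation nearest to $\check R$. Output $\hat R$, $\hat b_\Omega$, $\hat b_a$ and
$$\hat P=p_c-\hat R\hat\rho,\qquad \hat V=\hat R\hat v,\qquad \hat b_i=y_i-\hat R^\top(p_i-\hat P). \tag{14}$$

For unbiased features, set $\hat\beta_j=0$. Step 2 uses $\check R$ only when $r=2$, and then $\check R$ depends only on step 1. So the two observers form a cascade, and its solution exists throughout every run. The filter uses no bound on the motion, the biases or the excitation.

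**Theorem 1.** Let Assumption 1 hold, and let $\Omega$ be bounded and measurable on $[0,\infty)$.

1) Suppose $\Omega$ is exciting. For all $\ell,B>0$ there are $\nu_0>0$ and a nondecreasing function $K(\cdot)$ with the following property. Take any $B$-bounded run with angular velocity $\Omega$, any starting time $t_0$ and disturbance level $\nu\le\nu_0$. Then, for every initial estimate, Algorithm 1 satisfies

$$e(t)\le K(e_0)\big(e_0\,\mathrm e^{-\ell(t-t_0)}+\nu\big) \tag{15}$$

throughout the run, where $e_0=|x_1(t_0)-\hat x_1(t_0)|+|x_2(t_0)-\hat x_2(t_0)|$.

2) Suppose $\Omega$ is not exciting. There are $B,\varepsilon>0$ such that, for all $T,\nu>0$, some interval $[t_0,t_0+T]$ carries two $B$-bounded runs with angular velocity $\Omega$, constant biases, disturbance level $\nu$ and identical measurements, whose poses satisfy

$$\|R-R^\sharp\|+|P-P^\sharp|\ge\varepsilon$$

throughout. Hence no estimator satisfies $e(t)\le\varphi_1(t-t_0)+\varphi_2(\nu)$ on all $B$-bounded runs with angular velocity $\Omega$ and small $\nu$, with $\varphi_1(s)\to0$ as $s\to\infty$ and $\varphi_2(\nu)\to0$ as $\nu\to0$.

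*Proof of 1).* Take $T$ from Lemma 3 and assume $\nu\le1/T$. Constants may depend on $\Omega,\ell,B,g$ and the features, but not on the run or on $t_0$.

*First observer.* The signals $\Omega_m$ and $z_j$ are uniformly bounded, and so are $A_1$ and $C_1$. The range of $A_1$ consists of $\zeta$-components, on which $A_1$ vanishes. Thus $A_1(t)A_1(s)=0$ and $\Phi_1(s,t)=I+\int_t^sA_1$, which gives the growth bound required in Lemma 4.

The true $x_1$ satisfies (6) up to terms that each contain a noise or a bias derivative, multiplied by bounded quantities. These terms are $O(\nu)$. Lemmas 3 and 4, with $\tau=T$, give

$$|x_1-\hat x_1|\le K_1\big(e_0\mathrm e^{-\ell(t-t_0)}+\nu\big), \tag{16}$$

with $K_1$ independent of $e_0$. Put $\nu_0=1/(2T(K_1+1))$ and assume $\nu\le\nu_0$.

*Second observer.* Fix $E$ and suppose $e_0\le E$. From now on constants may also depend on $E$. Choose $\tau\ge T$ with $K_1E\mathrm e^{-\ell\tau}\le1/(2T)$. Since $|\omega-\Omega|\le|x_1-\hat x_1|+\nu$, (16) gives $|\omega-\Omega|\le1/T$ for $t\ge t_0+\tau$. Lemma 3 therefore supplies the Gramian bound from that time on.

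For the growth bound, let $U\in\mathbb{SO}(3)$ solve $\dot U=U[\omega]_\times$. Homogeneous solutions of (7) satisfy

$$\tfrac{d}{dt}(U\eta)=0,\qquad \tfrac{d}{dt}(Uv)=U\eta-Ub_a,\qquad \tfrac{d}{dt}(U\rho)=-Uv .$$

Hence $\|\Phi_2(s,t)\|\le L(1+|t-s|)^2$ with an absolute constant $L$, whatever $\omega$ is.

The true $\rho,v,\eta$ are bounded. If $r=2$, then $\check R$ is a polynomial in the bounded vector $\hat x_1$, and it equals $R$ when $\hat x_1=x_1$. So the true $x_2$ satisfies (7) up to errors $O(|x_1-\hat x_1|+\nu)$. Inserting (16) into (12) gives

$$|x_2-\hat x_2|\le K_2\big(e_0\mathrm e^{-\ell(t-t_0)}+\nu\big). \tag{17}$$

*Outputs.* For either value of $r$, $\check R$ is a polynomial in the bounded vector $(\hat x_1,\hat x_2)$, and it equals $R$ at $(x_1,x_2)$. By the choice of $\hat R$,

$$\|\hat R-R\|\le\|\hat R-\check R\|+\|\check R-R\|\le2\|\check R-R\|.$$

Together with (14), (16) and (17), this proves (15) with one constant for all $e_0\le E$. The least such constant is nondecreasing in $E$ and defines $K(E)$.

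*Proof of 2).* Let $R_*$ be a degenerate limit path with triple $(c,b,\gamma)$. Write $R_k$ for the shifted paths that converge to it, and measure time from $t_k$.

If $\gamma=0$, put $Q=I$; in this case $c\ne0$. If $\gamma\ne0$, then $r=1$, and we let $Q$ be the half turn about $d_1$. Then $Q^\top g-g\ne0$. Scaling the triple, and multiplying $\gamma$, $R_*$ and all $R_k$ on the left by one fixed rotation, we may assume $\gamma=Q^\top g-g$. In both cases,

$$\gamma=Q^\top g-g,\qquad Q^\top(p_i-p_c)=p_i-p_c . \tag{18}$$

Let $\psi_k$ solve $\ddot\psi_k=\gamma-R_kb$, with the same initial value and derivative as $R_*c$. By (5), $\psi_k\to R_*c$ in $C^1[0,T]$.

The first run has $R=R_k$, $P=p_c$, $a=-R_k^\top g$, and no bias or noise. The second has

$$R^\sharp=QR_k,\quad P^\sharp=p_c+Q\psi_k,\quad b_a^\sharp=b,\quad b_i^\sharp=c,\quad n_i^\sharp=R_k^\top\psi_k-c,$$

and no other bias or noise. It respects the feature model because $c\in\mathcal C$. Both runs have angular velocity $\Omega$. By (18),

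$$a^\sharp+b_a^\sharp=R_k^\top(\gamma-R_kb-Q^\top g)+b=-R_k^\top g,$$

$$y_i^\sharp=R_k^\top(p_i-p_c)-R_k^\top\psi_k+c+n_i^\sharp=R_k^\top(p_i-p_c).$$

So all measurements agree.

For large $k$ we have, on $[0,T]$,

$$|n_i^\sharp|\le\nu,\qquad |\psi_k|\le|c|+1,\qquad |\dot\psi_k|\le|c|\sup|\Omega|+1 .$$

This gives a bound $B$ independent of $T$ and $\nu$. If $\gamma\ne0$, then $\|R-R^\sharp\|=2\sqrt2$. If $\gamma=0$, then $|P-P^\sharp|\ge|c|/2$ for large $k$. This defines $\varepsilon$.

An estimator returns the same value on both runs, so its error at the final time is at least $\varepsilon/2$ on one of them. Taking $T$ large and $\nu$ small proves the last assertion. ∎

**Remark 1.** The bound (15) is an envelope of the form (10) for all the errors in (3). The rate $\ell$ is free. The levels $\xi^0=K(e_0)(e_0+\nu)$ and $\xi^\infty=K(e_0)\nu$ are not, and $K$ and $\nu_0$ are not explicit because Lemma 3 uses compactness. The order $\nu$ of $\xi^\infty$ is optimal, since a constant position shift of length $\nu$ can be hidden by feature noise of norm $\nu$.

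**Remark 2.** The condition is sharp as a condition on $\Omega$, with all initial attitudes allowed. For collinear features, an individual run may still be determined by its data when the condition fails.

### C. Exact Recovery after a Single Maneuver

Without disturbances, non-collinear features need neither persistent excitation nor bounded motion.

**Theorem 2.** Let Assumption 1 hold with non-collinear features. There is a finite-dimensional filter such that, on every run with $\nu=0$ and at every $t>t_0$, one of the following holds.

1. $R$ is not degenerate on $[t_0,t]$, and the filter returns $R(t)$, $P(t)$, $V(t)$ and all biases exactly.
2. $R$ is degenerate on $[t_0,t]$, and there are runs with $\nu=0$ and the same measurements on $[t_0,t]$ whose positions at time $t$ are arbitrarily far from $P(t)$.

*Proof.* In the second case, take $(c,b,0)$ from (5), so that $c\ne0$. For any $\sigma\in\mathbb R$, keep $R$ and $b_\Omega$, and put

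$$P^\sharp=P+\sigma Rc,\quad V^\sharp=\dot P^\sharp,\quad a^\sharp=a-\sigma b,\quad b_a^\sharp=b_a+\sigma b,\quad b_i^\sharp=b_i+\sigma c .$$

This is a run with the same measurements, and $|P^\sharp-P|=|\sigma||c|$.

For the first case, attach to a linear model the equations

$$\dot G=-A^\top G-GA+C^\top C,\qquad \dot q=-A^\top q+Gf+C^\top h, \tag{19}$$

with $G(t_0)=0$ and $q(t_0)=0$. With $H(s,t)=C(s)\Phi(s,t)$, their solutions are

$$G(t)=\int_{t_0}^tH^\top H\,ds,\qquad q(t)=\int_{t_0}^tH(s,t)^\top\Big(h(s)+\int_s^tH(s,\sigma)f(\sigma)\,d\sigma\Big)ds. \tag{20}$$

If $x$ satisfies the model exactly, then $\frac{d}{dt}(q-Gx)=-A^\top(q-Gx)$, so $q=Gx$. If the model is also observable on $[t_0,t]$, then $x(t)=G(t)^{-1}q(t)$. By Lemma 2, applying (19) to (6) recovers $x_1(t)$, and hence $b_\Omega$, $\beta_1$, $\beta_2$ and $R(t)$.

The translational stage must use data collected before $\beta_1$ and $\beta_2$ became known. For a parameter $\pi=(\pi_1,\pi_2,\pi_3)\in\mathbb R^9$, define

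$$R_\pi=d_1(z_1-\pi_1)^\top+d_2(z_2-\pi_2)^\top+d_3(z_1\times z_2-\pi_1\times z_2-z_1\times\pi_2+\pi_3)^\top .$$

This matrix is affine in $\pi$. At $\pi^*=(\beta_1,\beta_2,\beta_1\times\beta_2)$ it equals $R$ at all times. Consider the model with state $(P,V,b_a,\beta_0)$ given by

$$\dot P=V,\qquad \dot V=-R_\pi b_a+(R_\pi a_m+g),\qquad \dot b_a=\dot\beta_0=0,\qquad p_c-R_\pi z_0=P-R_\pi\beta_0, \tag{21}$$

where the last equation is the output. For this model,

$$H(s,t)=\Big[\,I,\ \ (s-t)I,\ \ -\int_t^s(s-\sigma)R_\pi(\sigma)\,d\sigma,\ \ -R_\pi(s)\Big],$$

$$H(s,\sigma)f(\sigma)=(s-\sigma)\big(R_\pi(\sigma)a_m(\sigma)+g\big).$$

Both expressions are affine in $\pi$, and so is $h$. By (20), $G_\pi(t)$ and $q_\pi(t)$ are polynomials of degree at most two in $\pi$. Comparing the coefficients of these 55 monomials in (19) gives a closed, finite system of differential equations driven only by the measurements. The filter integrates this system from $t_0$, and at time $t$ it evaluates the polynomials at the recovered $\pi^*$.

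At $\pi^*$, model (21) is exact. A homogeneous solution $(P,V,b,c)$ with zero output has $P=Rc$ and $\ddot P=-Rb$. This is (5) with $\gamma=0$, so the solution vanishes. Hence

$$G_{\pi^*}(t)^{-1}q_{\pi^*}(t)=(P(t),V(t),b_a,\beta_0),$$

and (2) then gives each $b_i$.

For unbiased features, take $\pi^*=0$ and delete $\beta_0$. Whenever one of the two matrices to be inverted is singular, the filter may output any value. ∎

**Remark 3.** Under the hypotheses of [1], the first case holds for every $t>t_0$. The errors then lie in every prescribed envelope, with no excluded initial attitude. That special case is elementary, because the pose is an algebraic function of the measurements. The content of Theorem 2 lies in the biased case. It makes no claim about noise.

## IV. Illustrative Motions

The following examples are analytic; no experiments are reported. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis.

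**Three pauses.** Suppose the vehicle stops rotating during three time intervals, at attitudes $R_1,R_2,R_3$. Suppose $R_1^\top R_2$ and $R_1^\top R_3$ have no common nonzero fixed vector. During the pauses, (5) reads $R_1b=R_2b=R_3b=\gamma$, so $b=\gamma=0$. Then $Rc$ is affine in time and constant during a pause, so it is constant. This gives $c=0$.

One such maneuver therefore suffices in Theorem 2. Any bounded periodic $\Omega$ containing it is exciting, even for two biased features. The vehicle need not translate at all.

**Precession with spin.** Let

$$R(t)=\exp(\alpha t[\mathbf e_3]_\times)\exp(\theta[\mathbf e_1]_\times)\exp(\phi t[\mathbf e_3]_\times),\qquad \alpha\phi\ne0,\quad \sin\theta\ne0 .$$

Its angular velocity is periodic. For a unit vector $c=(c^1,c^2,c^3)$, put $w=c^1+\mathrm ic^2$. The first two components of $Rc$, written as one complex number, are

$$\tfrac{1+\cos\theta}{2}\,w\,\mathrm e^{\mathrm i(\alpha+\phi)t}+\tfrac{1-\cos\theta}{2}\,\bar w\,\mathrm e^{\mathrm i(\alpha-\phi)t}-\mathrm i\,c^3\sin\theta\,\mathrm e^{\mathrm i\alpha t}.$$

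Since $|\alpha+\phi|\ne|\alpha-\phi|$, a geodesic axis must have $w=0$. The remaining axes $\pm\mathbf e_3$ are never fixed, and they are geodesic exactly when $\cos\theta=0$.

If $\cos\theta=0$, then $\Omega$ is exciting for two unbiased features, but not for any number of biased features. For a right angle $\theta$ we have $\Omega=(\alpha\sin\phi t,\ \alpha\cos\phi t,\ \phi)$, which spans $\mathbb R^3$ over every period. So persistent rotation about all three axes does not suffice.

If $\cos\theta\ne0$, then $\Omega$ is exciting for non-collinear biased features. It is not exciting for collinear biased features, because $x=R\mathbf e_3$ satisfies $\ddot x+\alpha^2x=\alpha^2\cos\theta\,\mathbf e_3$. The conditions in Lemma 1 are therefore all different.

## V. Conclusion

Global navigation with both IMU biases does not require three features or unbiased features. For bounded motion with exciting rotation and small disturbances, a cascade of two linear observers estimates the state and all biases at a prescribed rate from two features on a non-vertical line. When the rotation is not exciting, no estimator has a robust guarantee that is uniform in the starting time and initial attitude. With non-collinear biased features and no disturbances, the state is recovered exactly as soon as no body axis has stayed on a constant-speed geodesic. Explicit constants and intermittent feature visibility are not treated here.
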